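# Word-of-Mouth Bandits: When Nonlinear Influence Makes Collaboration Necessary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative contextual bandits model a user's payoff as a weighted average of her friends' judgments of an item. If judgments are linear, so is their average, and each user can be served alone with $\tilde O(d\sqrt n)$ regret over $n$ days in dimension $d$. The network can help, but it is never indispensable.

We show that it becomes indispensable when each judgment passes through a link function before being averaged. We assume a known influence matrix, a known link with slope bounded below and smoothness $s\in[1,2]$, and a daily menu shared by all users. On networks of bounded degree whose influence matrix has a bounded inverse, a polynomial-time algorithm gives every user regret $\tilde O(n^{2/(2+s)}d^{2s/(2+s)})$. For a worst-case link, large menus and $d\gtrsim\log n$, the resulting total is minimax optimal up to logarithms in $n$, $d$ and the number of users. This requires that a constant fraction of users have a friend and that nonzero weights are bounded below. For such links, menus and dimensions, any user with a friend suffers linear regret if she is served alone, so collaboration shortens her cold start from exponential to polynomial in $d$. We also determine, for every network, exactly which users a given group's feedback can help.

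**CCS Concepts:** • Theory of computation → Regret bounds; • Information systems → Recommender systems

**Keywords:** Collaborative contextual bandits; social influence; minimax regret

## 1. INTRODUCTION

A person's reaction to a recommendation reflects the opinions of her friends as well as her own. Wu, Wang, Gu and Wang [19] built this into a contextual bandit. In their model, each user has a private linear judgment of every item, and her payoff averages these judgments through a known stochastic matrix $\mathbf W$. Their algorithm, CoLin, pools feedback across the network. Their thesis is that a platform pays for ignoring the network.

The linear model gives limited support to this thesis. An average of linear functions is linear, so a separate linear bandit for each user is correctly specified. When $\mathbf W$ is invertible, these separate bandits are optimal up to logarithms for long horizons. Wu et al. regard linearity as a simplification, and they list link functions and online estimation of the graph as future work.

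A link applied after averaging leaves each user with an ordinary generalized linear bandit. We study a link applied before averaging: each friend forms a verdict, such as a click probability, and the user hears the verdicts. Two friends can now cancel each other on almost all items and still make one rare item excellent. The user's own feedback says nothing about where that item is. The feedback of other users can, because they weight the same friends differently.

We prove the following results. Unless stated otherwise, the matrix and the link are known, and all users share each day's menu.

- **Upper bound (Theorem 1).** Call a user *transparent* if each of her influencers' judgments is a linear combination of the observed users' payoffs. For links of smoothness $s\in[1,2]$ with slope bounded below, a polynomial-time algorithm gives each transparent user regret $\tilde O(n^{2/(2+s)}d^{2s/(2+s)})$. The hidden factor depends on the degree, the conditioning and the slope, and only logarithmically on the number of users.
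- **Matching lower bound (Theorem 2).** For a particular link of each smoothness, large menus and $d\gtrsim\log n$, every invertible network forces this rate for each user who has a friend, on average. The constant depends on the degree, the conditioning and the smallest weight.
- **Necessity (Theorem 3).** For these links, and for some infinitely differentiable ones, a user who is not transparent has linear regret for exponentially many days in $d$, given large menus. This covers every user who has a friend and is served alone. In a large network, one unknown edge can also force linear regret.
- **The logistic link (Theorem 4).** An isolated user with $2m$ equally weighted friends has linear regret for order $d^{m-1}$ days, given large menus. On a well-conditioned network of bounded degree, collaboration gives her regret $\tilde O(d\sqrt n)$.

## 2. RELATED WORK

Feedback has been shared among bandits through graph regularization [4], clustering [10] and multi-task kernels [18, 20]. In these works each user's payoff is already learnable in isolation. Collaboration exploits similarity to improve the dependence on the number of users. Here users need not be similar, and collaboration decides whether learning is feasible at all.

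A single increasing link with slope bounded below admits $\tilde O(d\sqrt n)$ regret [8, 11, 17]. A flat region can destroy this: Dong et al. [7] and Li et al. [14] use nearly orthogonal actions to obtain exponential lower bounds for the ReLU. We use their device, with flatness created by cancellation between friends. Positive results for nonlinear ridge functions and small networks assume a spherical action set [16, 21], curvature conditions on the loss [15], or few arms with i.i.d. contexts [6]. With small menus, a general reduction gives $\sqrt n$ regret if computation is ignored [9], so our lower bounds need large menus.

Several of our tools are borrowed. We estimate individual judgments by online Newton steps, as in [11]. Exploring until a linear model becomes accurate appears in [15, 21]. Paying for information produces the exponent $2/3$ in partial monitoring [3]. Misspecified linear bandits generally amplify the model error by $\sqrt d$ [12, 22], and a main step of our analysis is to avoid this loss.

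The closest work is CoLin [19], whose model with evenly served users is our case of the identity link. Its analysis gives a logarithmic improvement over independent bandits and has no lower bound. To our knowledge, neither the minimax rate nor the separation below was known.

## 3. METHODOLOGY

### 3.1 Bandits in a Word-of-Mouth Setting

There are $N$ users, and user $j$ has an unknown parameter $\theta_j\in\mathbb R^d$ with $\|\theta_j\|\le1$. The matrix $\mathbf W=(w_{uj})$ is nonnegative, with unit row sums and a positive diagonal. If $w_{uj}>0$, then $j$ is an *influencer* of $u$, and $u$ is a *follower* of $j$. Let $k$ bound the number of nonzero entries in every row and column. A user is *mixed* if she has at least two influencers, that is, at least one friend.

On each day $t=1,\dots,n$, a finite menu $\mathcal A_t$ in the unit ball is revealed. It may depend on the past. The learner shows one item $x_{t,u}\in\mathcal A_t$ to each user and observes $r_{t,u}=f_u(x_{t,u})+\eta_{t,u}$. The noises are independent standard Gaussians, and

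$$f_u(x)=\sum_{j}w_{uj}\,\mu(x^\top\theta_j). \tag{1}$$

The regret of user $u$ is

$$R_u=\mathbb E\sum_{t=1}^n\Big(\max_{x\in\mathcal A_t}f_u(x)-f_u(x_{t,u})\Big).$$

The link $\mu:[-1,1]\to[-1,1]$ is *$(s,\ell)$-regular*, for $s\in[1,2]$ and $\ell\in(0,1]$, if its difference quotients lie in $[\ell,1]$ and some function $\dot\mu$ with values in $[0,1]$ satisfies

$$|\mu(z')-\mu(z)-\dot\mu(z)(z'-z)|\le|z'-z|^s\quad\text{for all }z,z'. \tag{2}$$

For $s=1$ this holds with $\dot\mu=0$, so kinks are allowed. The logistic link is $(2,1/6)$-regular. The link

$$\mu_s(z)=\tfrac12z+\tfrac14\max(z,0)^s$$

is $(s,1/2)$-regular.

To treat collaboration and isolation together, we let the learner serve and observe only a *coalition* $S$ of users. Full collaboration is $S=\{1,\dots,N\}$, and isolation is $S=\{u\}$.

User $j$ is *recoverable* if the $j$-th standard basis vector lies in the span of the rows of $\mathbf W$ indexed by $S$. A user in $S$ is *transparent* if all her influencers are recoverable, and *opaque* otherwise. In particular, an isolated user is opaque exactly when she is mixed.

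Fix an $N\times N$ matrix $\mathbf B$ whose columns outside $S$ vanish, such that row $j$ of $\mathbf{BW}$ is the $j$-th basis vector for every recoverable $j$. Let $\kappa\ge1$ bound its absolute row and column sums. For invertible $\mathbf W$ and full collaboration, $\mathbf B=\mathbf W^{-1}$.

### 3.2 Collaborative Unmixing Algorithm

The algorithm has three parts.

**Probes.** For recoverable $j$ we have $\mu(x^\top\theta_j)=\sum_vB_{jv}f_v(x)$. One randomly chosen user can therefore supply an unbiased label for $j$'s private judgment. We must also prevent different probes from competing for the same user.

Choose a doubly stochastic matrix $\mathbf P$ with $P_{jv}\ge|B_{jv}|/\kappa$. To obtain one, take the row and column deficits of the matrix $(|B_{jv}|/\kappa)$ and, if they are nonzero, add their outer product divided by the total deficit. By Birkhoff's theorem, there is a random permutation $\pi$ with $\Pr(\pi(j)=v)=P_{jv}$. When $j$ requests item $x$, we show it to user $\pi(j)$ and form

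$$y=\frac{B_{j\pi(j)}}{P_{j\pi(j)}}\,r_{t,\pi(j)}. \tag{7}$$

If the coefficient is zero, we set $y=0$ and disturb nobody. We then update

$$V_j\leftarrow V_j+xx^\top,\qquad \hat\theta_j\leftarrow\Pi_j\Big(\hat\theta_j-\ell^{-1}\big(\mu(x^\top\hat\theta_j)-y\big)V_j^{-1}x\Big). \tag{8}$$

Here the second update uses the new $V_j$, and $\Pi_j$ projects onto the unit ball in the norm $\|\cdot\|_{V_j}$.

**Local correction.** Probes cost regret, so the estimates $\hat\theta_j$ remain coarse. Each user refines them with her own feedback. Write $\hat z_j=x^\top\hat\theta_j$ and $\vartheta_u=(\theta_j)_{j:w_{uj}>0}$, and define

$$\phi_u(x)=\big(w_{uj}\dot\mu(\hat z_j)\,x\big)_{j:w_{uj}>0},\qquad c_u(x)=\sum_jw_{uj}\big(\mu(\hat z_j)-\dot\mu(\hat z_j)\hat z_j\big).$$

Then $\|\phi_u(x)\|\le1$, and Eq (2) gives

$$f_u(x)=c_u(x)+\phi_u(x)^\top\vartheta_u+\rho_u(x),\qquad|\rho_u(x)|\le\sum_jw_{uj}|x^\top(\hat\theta_j-\theta_j)|^s. \tag{9}$$

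The features change daily, but $\vartheta_u$ does not. User $u$ runs a linear bandit on this model.

**Audits.** A linear bandit amplifies the residual $\rho_u$ on the items it plays. We therefore also probe a random sample of the items that users propose. This makes the residual much smaller on those items than on the worst item of the menu.

The parameters are

$$L=\ln(4nN^2),\qquad\beta=\frac{25\kappa^2dL^2}{\ell^2},\qquad\varepsilon=\Big(\frac{dL\beta}{n}\Big)^{\frac1{2+s}},\qquad\alpha=3\varepsilon^s\sqrt{\frac{kn}{dL}}.$$

We assume $\varepsilon\le1$, since otherwise Theorem 1 holds for any algorithm.

---

**Algorithm 1** UnmixUCB

**Initialize:** $V_j\leftarrow\mathbf I$ and $\hat\theta_j\leftarrow0$ for recoverable $j$. Set $\Lambda_u\leftarrow\mathbf I$ and $b_u\leftarrow0$ for transparent $u$.

**On each day** $t$:

1. Call a recoverable $j$ *unsure* if $\beta\max_{x\in\mathcal A_t}\|x\|^2_{V_j^{-1}}>\varepsilon^2$.
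2. Each transparent $u$ with no unsure influencer *proposes* an item maximizing $c_u(x)+\phi_u(x)^\top\Lambda_u^{-1}b_u+\alpha\|\phi_u(x)\|_{\Lambda_u^{-1}}$.
3. Each unsure $j$ requests an item attaining the maximum in step 1. Each other recoverable $j$, with probability $\varepsilon^s$, picks a uniformly random follower and requests that follower's proposal, if there is one.
4. Draw a fresh $\pi$ and carry out the probes. Show each remaining user in $S$ her proposal, or any item if she has none.
5. For each user who had a proposal $x$ and was not probed, add $\phi_u(x)\phi_u(x)^\top$ to $\Lambda_u$, and add $\phi_u(x)(r_{t,u}-c_u(x))$ to $b_u$.
6. For each request, form the label (7) and apply the update (8).

---

Preprocessing is polynomial in $N$. Apart from drawing $\pi$, a day costs $O(|\mathcal A_t|d^2k^2)$ operations and at most one $d$-dimensional projection per user.

### 3.3 Regret Analysis

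We first bound the error of the private estimates. For a request $x$ by user $j$, let $e=x^\top(\hat\theta_j-\theta_j)$ be the error just before the update.

**Lemma 1:** *With probability at least $1-1/(2n)$, for every recoverable $j$ and at all times,*

$$\|\hat\theta_j-\theta_j\|_{V_j}^2+\tfrac12\sum e^2\le\beta,$$

*where the sum runs over the requests of $j$ so far.*

The first term controls all items, and the second controls the audited ones. Together they give the next lemma.

**Lemma 2:** *With probability at least $1-1/n$, the following hold for every transparent $u$.*

*(i) On each day when $u$ proposes, $|\rho_u(x)|\le\varepsilon^s$ for all $x\in\mathcal A_t$.*

*(ii) The sum of $\rho_u(x)^2$ over her proposals is at most $5kn\varepsilon^{2s}/(dL)$.*

*(iii) At all times, $\|\Lambda_u^{-1}b_u-\vartheta_u\|_{\Lambda_u}\le\alpha$.*

Part (i) alone would give $n\varepsilon^{2s}$ in part (ii). The extra factor $1/d$ cancels the amplification.

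**Theorem 1:** *For every network, every coalition and every $(s,\ell)$-regular link, UnmixUCB guarantees each transparent user*

$$R_u\le22\,k\,n\varepsilon^s=22\,k\,n^{\frac2{2+s}}\Big(\frac{5\kappa dL^{3/2}}{\ell}\Big)^{\frac{2s}{2+s}}.$$

The two extreme cases are $\tilde O((dn)^{2/3})$ for links with kinks and $\tilde O(d\sqrt n)$ for smooth links. These rates and all those between them are unavoidable.

**Theorem 2:** *Let $\mathbf W$ be invertible, with $N_{\rm mix}$ mixed users and smallest positive entry $w_*$. Let the link be $\mu_s$, and let $d\ge2+32\ln(100kn)$. For every fully collaborative learner, there are parameters and a fixed menu of $e^{O(d)}$ items such that*

$$\sum_uR_u\ge\frac{w_*^3}{2^{19}\kappa^2k^6}\;N_{\rm mix}\;n\,\min\Big\{1,\frac{d^2}{n}\Big\}^{\frac s{2+s}}.$$

Suppose that $k$, $\kappa$ and $1/w_*$ are bounded and that a constant fraction of the users are mixed. For $d$ as in Theorem 2, the minimax total regret for the worst $(s,1/2)$-regular link is then

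$$Nn\min\{1,d^2/n\}^{s/(2+s)},$$

up to constants and a factor of at most $L^{3/2}$.

Next we show that transparency and knowledge of the graph are both needed. A *hinge link* has the form $\mu(z)=z/2+\nu(z)$, with $\nu=0$ on $[-1,0]$ and $\nu>0$ on $(0,1]$. Every $\mu_s$ is a hinge link, and so are some infinitely differentiable regular links.

**Theorem 3:** *Fix a hinge link.*

*(a) Let $u$ be opaque for the coalition $S$. There is $c>0$, depending only on $\mathbf W$, $S$ and $\nu$, with the following property. If $d\ge1+8\ln(2|S|n)$, then every learner has $R_u\ge cn$ on some instance with a fixed menu of $2|S|n$ items.*

*(b) Let $N>2n$ and $d\ge1+8\ln N$. Suppose users $1,\dots,N-1$ have no friends, and user $N$ gives weight $2/3$ to herself and $1/3$ to one friend whose identity is unknown. Then every fully collaborative learner has $R_N\ge\nu(1/32)\,n/3$ on some instance with a fixed menu of $N-1$ items.*

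For any regular hinge link, Theorems 1 and 3(a) give an exact criterion on every network. **A coalition can serve a user with regret $\mathrm{poly}(d)\,n^{1-\Omega(1)}$ if and only if she is transparent.**

Part (b) limits what online estimation of the graph can achieve. Each candidate network there has $k=\kappa=2$, so Theorem 1 would apply if the one missing edge were revealed.

The separation from isolated learning also holds for the standard click model.

**Theorem 4:** *Let $\mu(z)=1/(1+e^{-z})$, and let user $u$ have $2m$ influencers of equal weight $w$, where $m\ge2$. She may have other influencers as well. There is $c_m>0$ with the following property. If $\binom{d-1}{m-1}\ge2n$, then every learner that observes only $u$ has $R_u\ge c_mwn$ on some instance with a fixed menu.*

It is instructive to compare these results with the linear model. There, an isolated learner achieves $\tilde O(d\sqrt n)$ without knowing $\mathbf W$ [1]. If $\mathbf W$ is invertible, the effective parameters $\sum_jw_{uj}\theta_j$ can be chosen independently in a ball of radius $1/\kappa$. The single-user lower bound [5] then applies to every user for large $n$, so collaboration gains at most logarithms. In the linear model, large long-run gains require a singular matrix. Under a hinge link, a singular matrix is exactly what makes a fully collaborative learner fail.

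## 4. CASE STUDIES

We report no experiments. Instead we apply the theorems to three kinds of networks.

### 4.1 The two extreme networks

If $\mathbf W=\mathbf I$, the problem splits into generalized linear bandits, each with regret $\tilde O(d\sqrt n)$ [8, 17]. The uniform matrix is the most favorable case in the analysis of CoLin. For $N\ge2$, however, it makes every user opaque.

More generally, a singular matrix has an unrecoverable user. She is opaque because she influences herself. Table 1 therefore covers all networks.

**Table 1: Total regret on a fixed network, with link $\mu_s$, unrestricted menus and $d=\lceil C\ln n\rceil$ for a large constant $C$.**

| Network | Independent learners | Best collaborative learner |
|---|---|---|
| $\mathbf W=\mathbf I$ | $\tilde O(\sqrt n)$ | $\tilde O(\sqrt n)$ |
| Invertible, $\mathbf W\ne\mathbf I$ | $\Theta(n)$ | $\tilde\Theta(n^{2/(2+s)})$ |
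| Singular | $\Theta(n)$ | $\Theta(n)$ |

### 4.2 Regular graphs with click payoffs

On a $2m$-regular graph with $m\ge2$, let each user give weight $2/3$ to herself and divide the rest equally among her neighbors. The Neumann series gives $\kappa\le3$.

With the logistic link, UnmixUCB has regret $O(mdL^{3/2}\sqrt n)$ per user. For fixed $m$, its average regret becomes small after $\tilde O(d^2)$ days. An isolated learner needs order $d^{m-1}$ days.

### 4.3 Rings

Let each user on a ring average her own judgment equally with her predecessor's. Then $\mathbf W=(\mathbf I+\mathbf C)/2$, where $\mathbf C$ is the cyclic shift.

If $N$ is even, the alternating vector lies in the kernel, and everyone is opaque. If $N\ge3$ is odd, then $\mathbf W^{-1}=\sum_{i<N}(-\mathbf C)^i$, and everyone is transparent with $\kappa=N$. This inverse has no zero entry. Removing a single user from the coalition therefore makes all the others opaque.

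## 5. CONCLUSIONS

When users hear nonlinear verdicts, serving them well can require recovering the private judgments behind their feedback. We identified when a coalition can do this, and gave an efficient algorithm for it. On well-conditioned networks of bounded degree, and under the conditions of Theorem 2, its total regret is optimal up to logarithms.

Our bounds do not match in their dependence on $k$, $\kappa$ and $w_*$. Theorem 2 and the exact criterion concern particular links, and we have not classified singular networks under the logistic link. The shared menu cannot simply be dropped: offering the other users only the zero vector reduces any learner to an isolated one. It remains open how much overlap between personal menus is enough.

## APPENDIX

Put $\delta=e^{-L}=1/(4nN^2)$, and note that $L\ge\max\{1,\ln(1+n)\}$. We use the following facts from [1, Theorem 1 and Lemma 11].

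Let $\phi_1,\dots,\phi_n\in\mathbb R^D$ be predictable vectors of norm at most one, and let $\Lambda_i=\mathbf I+\sum_{i'\le i}\phi_{i'}\phi_{i'}^\top$. Then

$$\ln\det\Lambda_n\le DL,\qquad\sum_i\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}\le2DL. \tag{10}$$

If the $\eta_i$ are conditionally standard Gaussian, then with probability at least $1-\delta$, for all $i$,

$$\Big\|\sum_{i'\le i}\phi_{i'}\eta_{i'}\Big\|^2_{\Lambda_i^{-1}}\le DL+2L. \tag{11}$$

**Proof of Lemma 1:**

Fix $j$ and a request $x$, and condition on everything before $\pi$ is drawn. The label has mean $\sum_vB_{jv}f_v(x)=\mu(x^\top\theta_j)$. It is the sum of a term in $[-\kappa,\kappa]$ and a term that, given $\pi$, is a centered Gaussian of variance at most $\kappa^2$. By Hoeffding's lemma, $\xi=y-\mu(x^\top\theta_j)$ therefore satisfies

$$\mathbb E\exp(\lambda\xi)\le\exp(\lambda^2\kappa^2)\quad\text{for all real }\lambda.$$

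Write $\Delta=\hat\theta_j-\theta_j$, $V=V_j$ and $g=\mu(x^\top\hat\theta_j)-y$. Primes denote values after the update. The lower bound on the slope gives $ge\ge\ell e^2-\xi e$. Projection does not increase the distance to $\theta_j$, and $\|\Delta\|_{V'}^2=\|\Delta\|_V^2+e^2$. Hence

$$\begin{aligned}
\|\Delta'\|_{V'}^2&\le\|\Delta\|_{V'}^2-\frac2\ell ge+\frac{g^2}{\ell^2}\|x\|^2_{V'^{-1}}\\
&\le\|\Delta\|_V^2-e^2+\frac2\ell\xi e+\frac{g^2}{\ell^2}\ln\frac{\det V'}{\det V}.
\end{aligned} \tag{12}$$

Take $\lambda=\ell/(4\kappa^2)$ and apply Ville's inequality to the supermartingale $\exp(\lambda\sum\xi e-\lambda^2\kappa^2\sum e^2)$. With probability at least $1-\delta$, at all times,

$$\frac2\ell\sum\xi e\le\frac12\sum e^2+\frac{8\kappa^2L}{\ell^2}.$$

With probability at least $1-2nN\delta^2\ge1-\delta$, all the noises satisfy $|\eta_{t,u}|\le2\sqrt L$. In that case $g^2\le16\kappa^2L$. Summing (12) and using (10) gives

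$$\|\Delta\|_V^2+\frac12\sum e^2\le1+\frac{8\kappa^2L+16\kappa^2dL^2}{\ell^2}\le\beta.$$

The total failure probability over all $j$ is at most $(N+1)\delta\le1/(2n)$. □

**Proof of Lemma 2:**

Work on the event of Lemma 1.

(i) If $j$ is not unsure, then for all $x\in\mathcal A_t$,

$$|x^\top(\hat\theta_j-\theta_j)|\le\sqrt\beta\,\|x\|_{V_j^{-1}}\le\varepsilon.$$

The claim follows from Eq (9).

(ii) Fix an influencer $j$ of $u$. If $u$ proposes $x$ on day $t$, let $a_t=(x^\top(\hat\theta_j-\theta_j))^2\le4$. Otherwise let $a_t=0$. Let $Z_t=a_t$ if $j$ audits $u$ on that day, and $Z_t=0$ otherwise.

Given everything before step 3, the mean $\bar Z_t$ of $Z_t$ is at least $\varepsilon^sa_t/k$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp\sum_t(\bar Z_t/8-Z_t/4)$ is a supermartingale. So, outside an event of probability $\delta$,

$$\frac{\varepsilon^s}{k}\sum_ta_t\le2\sum_tZ_t+8L\le4\beta+8L\le5\beta.$$

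The second inequality uses Lemma 1, because each audit is a request.

By Eq (9), Jensen's inequality and the bound in part (i), each proposal satisfies

$$\rho_u(x)^2\le\varepsilon^{2s-2}\sum_jw_{uj}\big(x^\top(\hat\theta_j-\theta_j)\big)^2.$$

The sum over proposals is therefore at most $5k\beta\varepsilon^{s-2}$. This equals $5kn\varepsilon^{2s}/(dL)$, since $\beta=n\varepsilon^{2+s}/(dL)$.

(iii) With sums over the days used in step 5,

$$\Lambda_u^{-1}b_u-\vartheta_u=\Lambda_u^{-1}\Big(\sum\phi\eta+\sum\phi\rho-\vartheta_u\Big).$$

These days and their features are determined before the noise is drawn. Thus (11) applies with $D\le dk$.

If $F$ is the matrix with rows $\phi^\top$, then $F(\mathbf I+F^\top F)^{-1}F^\top\preceq\mathbf I$. Hence $\|\sum\phi\rho\|^2_{\Lambda_u^{-1}}\le\sum\rho^2$. Also $\|\vartheta_u\|\le\sqrt k$. Writing $X=\varepsilon^s\sqrt{kn/(dL)}$, we obtain

$$\|\Lambda_u^{-1}b_u-\vartheta_u\|_{\Lambda_u}\le\sqrt{dkL+2L}+\sqrt5X+\sqrt k\le3\sqrt{dkL}+\sqrt5X.$$

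Since $\varepsilon\le1$ and $s\le2$, we have $X^2\ge k\beta\ge25dkL$. The right side is therefore at most $3X=\alpha$.

The total failure probability is at most $1/(2n)+(N^2+N)\delta\le1/n$. □

**Proof of Theorem 1:**

Each day costs $u$ at most $2$. We split the days into three kinds.

*Days without a proposal.* Each day on which $j$ is unsure multiplies $\det V_j$ by more than $1+\varepsilon^2/\beta$. By (10), there are at most $2dL\beta/\varepsilon^2=2n\varepsilon^s$ such days. User $u$ has at most $k$ influencers, so days without a proposal cost her at most $4kn\varepsilon^s$.

*Days on which $u$ is probed.* Each $j$ makes at most $2n\varepsilon^s+n\varepsilon^s$ requests in expectation. Each request is routed to $u$ with conditional probability at most $P_{ju}$, and $\sum_jP_{ju}=1$. These days cost at most $6n\varepsilon^s$ in expectation.

*The remaining days.* Work on the event of Lemma 2. Let $x$ be the proposal, $x^*$ the best item, and $\mathrm{UCB}$ the index in step 2. Then

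$$f_u(x^*)\le\mathrm{UCB}(x^*)+\varepsilon^s\le\mathrm{UCB}(x)+\varepsilon^s\le f_u(x)+2\alpha\|\phi_u(x)\|_{\Lambda_u^{-1}}+2\varepsilon^s.$$

By Cauchy–Schwarz and (10), these days cost at most

$$2\alpha\sqrt{2dkLn}+2n\varepsilon^s\le(9k+2)\,n\varepsilon^s.$$

The failure event contributes at most $2\le n\varepsilon^s$. The total is at most $22kn\varepsilon^s$. □

**Proof of Theorem 2:**

*Blocks.* Say that two mixed users conflict if some user shares an influencer with each of them. A user conflicts with at most $k^4$ users, counting herself. So there is a conflict-free set $U$ of at least $N_{\rm mix}/k^4$ mixed users.

For each $u\in U$, fix two influencers $a=a(u)$ and $b=b(u)$. Let $G_u$ be the set of followers of $a$ or $b$. Then $u\in G_u$, $|G_u|\le2k$, and the sets $G_u$ are disjoint. Put $h_a=w_{ub}$ and $h_b=-w_{ua}$, so that $w_{ua}h_a+w_{ub}h_b=0$.

*The instance.* Let

$$p=d-2,\qquad\tau=\min\{1,d^2/n\}^{\frac1{2+s}},\qquad\lambda=\frac{\tau}{32\kappa k},\qquad\Gamma=\frac1{8\kappa}.$$

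The menu has one *safe* item $x^\circ=(0,\mathbf 0,1)$. It also has the *search* items $x(q)=(1,q,0)/\sqrt2$, where $q$ ranges over a $1/4$-net of the unit sphere of $\mathbb R^p$ of size $e^{O(p)}$.

Set $z_j^0=-\lambda h_j/2$ if $j=a(u)$ for some $u\in U$, and $z_j^0=-1/4$ otherwise. Put $f^0=\mathbf Wz^0/2$. Let $\chi$ be the indicator vector of the complement of $U$, and define $z^\circ$ by

$$\mu_s(z_j^\circ)=z_j^0/2+\Gamma(\mathbf W^{-1}\chi)_j.$$

The right side lies in $[-1/4,1/4]$, so $|z_j^\circ|\le1/2$.

Draw independent vectors $g_u\sim N(0,\mathbf I_p/p)$ for $u\in U$, each conditioned on $\|g_u\|\le2$. For $j\in\{a(u),b(u)\}$, set

$$\theta_j=\big(\sqrt2z_j^0,\ \sqrt2\lambda h_jg_u,\ z_j^\circ\big).$$

For the other users, use the same formula with the middle block equal to zero. All these vectors lie in the unit ball.

The instance has three properties.

1. The safe item pays $f^0+\Gamma\chi$, whatever the $g_u$ are. A search item pays user $v$ at most $f^0_v+2\lambda\le f_v^0+\Gamma/2$. So showing a search item to a user in $G_u\setminus\{u\}$ costs at least $\Gamma/2$. Call this a *costly play*.

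2. For $v\in G_u$, put $\zeta_v=(w_{va}h_a+w_{vb}h_b)/2$. Then $|\zeta_v|\le1/2$, $\zeta_u=0$, and
$$f_v(x(q))=f_v^0+\lambda\zeta_v\,q^\top g_u+\tfrac14w_{va}(\lambda w_{ub})^s\max\{q^\top g_u-\tfrac12,0\}^s. \tag{13}$$
Call a play in $G_u$ with $q^\top g_u>1/2$ a *hit*.

3. Payoffs outside $G_u$ do not depend on $g_u$.

*One block.* Fix $u\in U$ and write $g=g_u$. Condition on the other blocks' vectors and on the learner's randomness. Consider an auxiliary process in which $g$ is an unconditioned Gaussian and the last term of (13) is deleted. Run it with the same noise as the true process. If $\|g\|\le2$, the two processes agree until the first hit.

Let $Q=p^2/(400\lambda^2)$, so that $Q\ge2k$. Let $\mathcal T$ be the first day on which the number of costly plays in this block reaches $Q$, with $\mathcal T=n$ if there is none. At most $2Q$ costly plays occur by day $\mathcal T$.

In the auxiliary process, the posterior of $g$ after day $t$ is Gaussian, with mean $\bar g_t$ and covariance $\Sigma_t\preceq\mathbf I/p$. Only costly plays change it. Process them one at a time. If the current covariance is $\Sigma$, such a play moves the mean by a martingale increment whose conditional second moment is at most

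$$\lambda^2\zeta_v^2\|\Sigma q\|^2\le\frac{\lambda^2}{4p^2}.$$

Thus $\mathbb E\|\bar g_{\mathcal T}\|^2\le2Q\lambda^2/(4p^2)=1/800$. Doob's inequality gives

$$\Pr\Big(\max_{t\le\mathcal T}\|\bar g_t\|>\tfrac14\Big)\le\tfrac1{50}.$$

If $\|\bar g_{t-1}\|\le1/4$, each play on day $t$ is a hit with conditional probability at most $e^{-p/32}$. The block has at most $2kn$ plays, and $2kne^{-p/32}\le1/50$.

Finally, $\|g\|^2$ has mean $1$ and variance $2/p$, and $p\ge147$. Chebyshev's inequality gives $\Pr(\|g\|\notin[7/8,2])\le1/4$.

So with probability at least $1/2$, we have $\|g\|\in[7/8,2]$ and no hit occurs through day $\mathcal T$. This event is contained in $\{\|g\|\le2\}$, so it also has probability at least $1/2$ in the true process. On it, one of two things happens.

- The number of costly plays reaches $Q$. The block then loses at least
$$Q\Gamma/2\ge\frac{d^2}{25\tau^2}\ge\frac{n\tau^s}{25}.$$
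- No hit occurs in all $n$ days. The net contains a point $q$ with $q^\top g\ge\frac34\|g\|\ge\frac58$. By (13), user $u$ loses at least
$$\frac n4w_*\Big(\frac{\lambda w_*}{8}\Big)^s\ge\frac{w_*^3\,n\tau^s}{2^{18}\kappa^2k^2}.$$

The second bound is the smaller one. Summing over the disjoint blocks gives the claimed bound on average over the prior, and hence for some parameters. □

The remaining proofs use one elementary lemma.

**Lemma 3:** *Consider $K\ge2Mn$ instances on a fixed menu of $K$ items, a reference table of mean payoffs for the observed users, and a set of $M$ observed users that contains $u$. Suppose instance $i$ agrees with the table except in those users' payoffs for item $i$. Suppose also that, in instance $i$, item $i$ pays $u$ at least $\Delta$ more than every other item. Then every learner has $R_u\ge\Delta n/2$ on some instance.*

*Proof.* Run the learner on the reference table. The $M$ users see at most $Mn$ items. A uniformly random $i$ is therefore never shown to them with probability at least $1/2$. On that event, the run on instance $i$ with the same randomness is identical, and $u$ loses at least $\Delta$ every day. □

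**Proof of Theorem 3:**

On the unit sphere of $\mathbb R^{d-1}$, a cap $\{q:q^\top q_0>1/2\}$ has measure at most $e^{-(d-1)/8}$ [2, Lemma 2.2]. Greedy selection therefore yields at least $e^{(d-1)/8}$ unit vectors $q_i$ with pairwise inner products at most $1/2$. Take $K$ of them, and let the menu consist of the items $(1,q_i)/\sqrt2$.

(a) Let $K=2|S|n$, and let $a$ be an unrecoverable influencer of $u$. By linear algebra, there is $h\in[-1,1]^N$ with $h_a>0$ and $(\mathbf Wh)_v=0$ for all $v\in S$. In instance $i$, take

$$\theta_a=\sqrt2\big(-h_a/16,\ h_aq_i/8\big),\qquad\theta_j=\sqrt2\big(-1/4,\ h_jq_i/8\big)\quad(j\ne a).$$

All scores $x^\top\theta_j$ are nonpositive, except the score of $a$ on item $i$, which equals $h_a/16$. Since $(\mathbf Wh)_v=0$, the linear part of each observed payoff is the same for all items and all instances. Lemma 3 applies with $M=|S|$ and $\Delta=w_{ua}\nu(h_a/16)$.

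(b) Let $K=N-1$, and set $\theta_j=\sqrt2(-1/4,-q_j/8)$ for $j<N$. In instance $i$, the hidden friend is $i$, and $\theta_N=\sqrt2(-1/32,q_i/16)$.

The payoffs of users $j<N$ do not depend on $i$. The linear part of user $N$'s payoff is constant, because $\frac23\cdot\frac1{16}=\frac13\cdot\frac18$. The only positive score is her own score on item $i$, which equals $1/32$. Lemma 3 applies with $M=1$ and $\Delta=\frac23\nu(1/32)$. □

**Proof of Theorem 4:**

Let $p=m-1$ and $\sigma_l=l/p$ for $l=0,\dots,p$. We first claim that the vectors $(\mu'(b+t\sigma_l))_{l=0}^p$, for $b^2+t^2<1/4$, span $\mathbb R^m$. The argument follows [13].

Suppose that $\sum_lc_l\,\mu'(b+t\sigma_l)=0$ on this disc. Differentiating $r$ times in $t$ at $t=0$ gives

$$\mu^{(r+1)}(b)\sum_lc_l\sigma_l^r=0.$$

The logistic function is not a polynomial on any interval, so $\sum_lc_l\sigma_l^r=0$ for $r=0,\dots,p$. The Vandermonde matrix is invertible, so $c=0$. This proves the claim.

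Choose pairs $(b_i,t_i)$, $i=1,\dots,m$, whose vectors form a basis. For $\omega\in\mathbb R^m$, define

$$F_l(\omega)=\sum_{i=1}^m\big[\mu(b_i+\omega_i+t_i\sigma_l)+\mu(-b_i-t_i\sigma_l)-1\big],\qquad l=0,\dots,p.$$

Since $\mu(z)+\mu(-z)=1$, we have $F(0)=0$. The Jacobian of $F$ at $0$ is invertible by the choice of pairs. By the inverse function theorem, there is $\omega$ with $\|\omega\|\le1/8$ and $F(\omega)=(0,\dots,0,2c_m)$ for some $c_m>0$.

Index the items by the $p$-element subsets $A$ of $\{1,\dots,d-1\}$. Let $q_A=\mathbf 1_A/\sqrt p$ and $x_A=(1,q_A)/\sqrt2$. In instance $A^*$, give the $2m$ equally weighted influencers the parameters

$$\sqrt2\,(b_i+\omega_i,\ t_iq_{A^*})\quad\text{and}\quad-\sqrt2\,(b_i,\ t_iq_{A^*}),\qquad i=1,\dots,m.$$

These lie in the unit ball. Give every other user the parameter $0$. Then

$$f_u(x_A)=\tfrac12+w\,F_{|A\cap A^*|}(\omega).$$

This equals $1/2$ for $A\ne A^*$ and $1/2+2c_mw$ for $A=A^*$. Lemma 3 with $M=1$ completes the proof. □
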